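# The Exploiter as a Clock: Near-Optimal Corruption Robustness for Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) system may collect some of its episodes from a faulty or manipulated environment. For $d$-dimensional linear bandits, a total corruption of $C$ is known to cost $\tilde\Theta(\sqrt d\,C)$ additional regret. With unknown transitions, existing guarantees pay at least $dC$, or $\sqrt{KC}$ over $K$ episodes, and they concern a single agent. This paper studies two-player zero-sum Markov games in which both rewards and transitions are corrupted. Given a realizable function class $\mathcal F$ of Bellman-Eluder dimension at most $d$ with respect to its induced distributions, our algorithm has regret

$$\tilde{\mathcal O}\Big(H\sqrt{d(\log|\mathcal F|+Hd)K}+H\sqrt d\,C\Big)$$

without knowing $C$, where $H$ is the horizon. This determines the minimax regret of corrupted linear Markov games up to logarithmic and horizon factors. To our knowledge, the $\sqrt d\,C$ term is new even for linear MDPs. The algorithm builds on the exploiter of Jin, Liu and Yu. The disagreement between the main player and the exploiter decides how long each policy is played and when old data is collected again.

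## 1 Introduction

Self-play algorithms generate their own training data, and each decision about where to explore depends on earlier observations. A short period of bad data can therefore do lasting damage. It may hide a good strategy, which is never tried again. In a game it may also hide a weakness of the current strategy, which then looks safe for the rest of training.

The standard model of this problem lets an adversary alter the environment before each episode, and charges it for the size of the alteration [18, 19, 23]. The total charge $C$ is unknown to the learner. For linear bandits, the optimal regret in this model is $\tilde\Theta(d\sqrt K+\sqrt d\,C)$ [16]. The optimal algorithm draws actions at random from an experimental design, so the adversary cannot aim at any one direction. In RL, such a design depends on the unknown transitions. It must be discovered one policy at a time, from data that may itself be corrupted. Known RL algorithms either pay $\sqrt{KC}$ or multiply $C$ by at least the dimension [23, 26]. In games, there is the further obstacle that observed rewards do not reveal how exploitable a policy is. This leads to the question:

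> **Can Markov games with large state spaces be learned under unknown corruption, at the same price per unit of corruption as linear bandits?**

We show that they can, up to logarithmic factors and one factor of the horizon. Our contributions are as follows.

- We design the self-play algorithm REPLAY_WITH_EXPLOITER. It is given neither the amount of corruption nor the misspecification of the function class.
- We prove that its regret is $\tilde{\mathcal O}(H\sqrt{d(\log|\mathcal F|+Hd)K}+H\sqrt d\,C)$ against adaptive corruption of rewards and transitions (Theorem 3).
- We show that the factor $\sqrt d$ is necessary even when the main player has two actions (Theorem 5). For linear Markov games of dimension $D$ and fixed horizon, the minimax regret is thus $\tilde\Theta(\min\{K,\,D\sqrt K+\sqrt D\,C\})$, whether or not $C$ is known (Corollary 7).

Our results are statistical. The algorithm optimizes over $\mathcal F$ and is not computationally efficient in general.

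**Technical Challenges.** An optimistic algorithm is predictable, so an adversary can corrupt exactly the episodes that explore an important direction. Replaying old policies in random order prevents this. To withstand corrupted transitions, however, we also test Bellman errors separately for each old policy, and this is affordable only if few distinct policies are played. The exploiter of Jin, Liu and Yu [13] provides the missing control. Besides a behavior policy, it yields a gap between an optimistic and a pessimistic value, and this gap is known before the policy is played. We keep each policy for a time inversely proportional to its gap. We then prove that the number of policies can grow large only if the adversary has already paid for the resulting regret. At that point the algorithm can afford to start over. Appendix A gives more intuition.

### 1.1 Related Works

**Markov games.** Regret bounds for self-play were obtained in tabular games [1] and linear games [24], and then under general function approximation [13, 10]. We take from [13] the main player and exploiter, the realizability assumption, and the complexity measure. That paper uses the gap between the two players' values as a stopping rule. It does not consider corruption, and its confidence radius depends on a known misspecification level. Corruption in games has been studied for offline data [20] and for learning dynamics with full-information feedback [22]. Distributionally robust games [27] have a different objective. We know of no earlier regret bound for exploration in corrupted Markov games with function approximation.

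**Corruption in bandits.** Randomization as a defense goes back to [18]. Gupta, Koren and Talwar [8] also discard old data, so that corruption has a limited lifetime. We use both ideas. Liu, Tajdini, Wagenmaker and Wei [16] obtain the optimal $\sqrt d\,C$ term for stochastic linear bandits. If the adversary is charged only for the action actually played, the optimal term is $dC$ [3, 9]. We do not study that model.

**Corruption in MDPs.** This line of work includes [19, 4, 23, 14, 26]. The closest results are these.

- Wei, Dann and Zimmert [23] adapt to unknown $C$ by comparing the rewards of several learners. In tabular and linear MDPs their corruption term is linear in $C$, with a coefficient at least linear in the dimension. For low Bellman-Eluder dimension under completeness, it scales as $(K\sum_k c_k^2)^{1/2}$, where $c_k$ is the corruption of episode $k$. This is $\sqrt{KC}$ when $C$ episodes are fully corrupted.
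- Ye, Xiong, Gu and Zhang [26] use uncertainty weighting to obtain a term of order $dC$ for known $C$, where $d$ is an eluder-type dimension.

The general assumptions of these papers are not comparable with ours. All three settings include linear MDPs.

**Techniques.** Average Bellman errors were introduced for exploration in [11], turned into $\sqrt K$ regret in [6], and combined with test weights in [25]. Optimism through a penalized objective appears in [17]. Our schedule for merging data is the logarithmic method of Bentley and Saxe [2]. Lemma 11 refines the bucketing argument of Russo and Van Roy [21].

## 2 Preliminaries

The *nominal game* is an episodic two-player zero-sum Markov game with horizon $H$, state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, and initial state $s_1$. We write $z=(s,a,b)$. At step $h$ the players act simultaneously, a reward in $[0,1]$ with mean $r_h(z)$ is observed, and the next state is drawn from $\mathbb P_h(\cdot\mid z)$. The rewards of an episode sum to at most $1$. The learner controls both players.

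**Policy, value function.** Let $\mu$ and $\nu$ denote Markov policies of the max-player and the min-player. For $\pi=(\mu,\nu)$, we write $\mathbb E_\pi$ for expectation in the nominal game, and $V_h^\pi,Q_h^\pi$ for the value functions.

**Best response, Nash equilibrium.** Let $V_h^{\mu,\dagger}=\min_\nu V_h^{\mu,\nu}$ and $V_h^\star=\max_\mu V_h^{\mu,\dagger}$, with corresponding action values $Q_h^{\mu,\dagger}$ and $Q_h^\star$. The *exploitability* of $\mu$ is

$$\mathrm{gap}(\mu)=V_1^\star(s_1)-V_1^{\mu,\dagger}(s_1)\in[0,1].$$

**Corruption.** Before episode $k$, an adversary selects reward distributions on $[0,1]$ with means $r_h^k$, and transitions $\mathbb P_h^k$. The episode is played in this altered game. The adversary knows the nominal game, the algorithm and the whole past, including the learner's earlier random choices. It does not know the learner's random choice for episode $k$. Define

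$$c_k=\min\Big\{1,\ \sum_{h=1}^H\sup_z\Big(|r_h^k(z)-r_h(z)|+\mathrm{TV}\big(\mathbb P_h^k(\cdot\mid z),\mathbb P_h(\cdot\mid z)\big)\Big)\Big\},\qquad C=\sum_{k=1}^Kc_k .$$

In particular, $C$ is at most the number of altered episodes. It may be random.

**Learning objective.** If $\hat\mu^k$ is the policy executed by the max-player in episode $k$, the regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{gap}(\hat\mu^k).$$

This is the regret of [13], evaluated in the nominal game. When $|\mathcal B|=1$ it is the usual regret in an MDP.

### 2.1 Function Approximation

The learner has a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $f_h\in\mathcal F_h$ maps $\mathcal S\times\mathcal A\times\mathcal B$ to $[0,1]$. Set $f_{H+1}=0$. For $f\in\mathcal F$ and a policy $\mu$, let

$$V_{f,h}^\mu(s)=\min_{b\in\mathcal B}\ \mu_h(s)^\top f_h(s,\cdot,b).$$

Let $\mu_f$ be the policy that maximizes this expression at every $(s,h)$. Let $\nu_{f,g}$ be the policy that plays a minimizer in $V_{g,h}^{\mu_f}(s)$. Ties are broken by a fixed rule. The nominal Bellman residual of $f$ under $\mu$ is

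$$\Delta_h[f,\mu]=f_h-r_h-\mathbb P_hV_{f,h+1}^\mu ,$$

a function of $z$ with values in $[-2,1]$.

**Assumption 1 ($\varepsilon$-realizability [13]).** For every $h$ and every $f\in\mathcal F$, both $Q_h^\star$ and $Q_h^{\mu_f,\dagger}$ are within $\varepsilon$ of $\mathcal F_h$ in the supremum norm.

The learner does not know $\varepsilon$. We make no completeness assumption. Infinite classes are handled by covering, as in Section 4.

## 3 Main Results

We first describe the algorithm, then recall the complexity measure, and finally state the upper and lower bounds.

### 3.1 Algorithm

The algorithm works in *runs*. A run makes up to $n$ *proposals*. Proposal $i$ consists of a policy pair $\pi^i$ and a weight $m_i$, which is a power of two. Proposals are grouped into *blocks*, which are kept on a stack. The weight of a block $B$ is $m(B)=\sum_{j\in B}m_j$. Each block has its own dataset of $\lambda m(B)$ episodes.

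Each iteration has four steps.

1. **Optimistic planning.** The main player selects a function with a high value and a small penalty.
2. **Finding the exploiter.** The exploiter selects a function under which the main player's policy has a low value, again with a small penalty.
3. **Setting the clock.** The difference of the two values determines the weight of the proposal.
4. **Replay.** Blocks of equal weight are merged, and all data of the resulting block is collected afresh.

**Algorithm 1** REPLAY_WITH_EXPLOITER$(\mathcal F,d,n,\lambda,K)$

Repeat the following run, and halt as soon as $K$ episodes have been played in total. Start with an empty stack. For $i=1,\dots,n$:

1. Compute $f^i\in\arg\max_{f\in\mathcal F}\{V_{f,1}^{\mu_f}(s_1)-8P(f,\mu_f)\}$, with the penalty $P$ defined in (1) below. Set $\mu^i=\mu_{f^i}$.
2. Compute $g^i\in\arg\min_{g\in\mathcal F}\{V_{g,1}^{\mu^i}(s_1)+8P(g,\mu^i)\}$. Set $\pi^i=(\mu^i,\nu_{f^i,g^i})$.
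3. Let $w_i=V_{f^i,1}^{\mu^i}(s_1)-V_{g^i,1}^{\mu^i}(s_1)$. Let the *cap* be the weight of the top block, or $1$ if the stack is empty. Let $m_i$ be the largest $m\in\{1,2,4,\dots\}$ that is at most the cap and satisfies $mw_i\le1$.
4. Push the block $\{i\}$. While the top two blocks have equal weight, replace them by their union and delete their data. Let $B$ be the resulting top block. Play $\lambda m(B)$ episodes. In each, draw a fresh index $j\in B$ with probability $m_j/m(B)$ and execute $\pi^j$. Store these episodes as the data of $B$.

Step 3 is well defined because $w_i\le1$.

**Penalty construction.** Let $(z_h^k,\hat r_h^k,s_{h+1}^k)$ be the transition observed at step $h$ of episode $k$, and let $j_k$ be the index drawn in that episode. The temporal difference is

$$\mathrm{TD}_h^k(f,\mu)=f_h(z_h^k)-\hat r_h^k-V_{f,h+1}^\mu(s_{h+1}^k)\in[-2,1].$$

The data of a block $B$ gives a vector $\hat e_{B,h}(f,\mu)\in\mathbb R^B$ of estimated average Bellman errors, with coordinates

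$$\hat e_{B,h}(f,\mu)_j=\frac1{\lambda m_j}\sum_{k\in\mathrm{data}(B):\ j_k=j}\mathrm{TD}_h^k(f,\mu).$$

For a set $I$ of proposals, define the set of *tests* and their quadratic cost by

$$\mathcal U_I=\{u\in\mathbb R^I:\ \|u\|_\infty\le1,\ \|u\|_1\le\sqrt d\},\qquad q(u)=\sum_{j\in I}\frac{u_j^2}{m_j}.$$

The penalty is

$$P(f,\mu)=\sum_{B\text{ on the stack}}\ \sum_{h=1}^H\ \max_{u\in\mathcal U_B}\big\{\langle u,\hat e_{B,h}(f,\mu)\rangle-q(u)\big\}.\tag{1}$$

It is nonnegative, since $u=0$ is a test. The cost $q(u)$ absorbs sampling noise, and the bound on $\|u\|_1$ limits the influence of corruption.

### 3.2 Complexity Measure

**Definition 1 (distributional Eluder dimension [12]).** Let $\mathcal H$ be a class of functions and $\Pi$ a family of distributions on their domain. A distribution $\rho$ is *$\alpha$-independent* of $\rho_1,\dots,\rho_N$ if some $\Delta\in\mathcal H$ satisfies $\sum_j(\mathbb E_{\rho_j}\Delta)^2\le\alpha^2$ and $|\mathbb E_\rho\Delta|>\alpha$. The dimension $\dim_{\rm DE}(\mathcal H,\Pi,\alpha_0)$ is the greatest length of a sequence in $\Pi$ in which, for some common $\alpha\ge\alpha_0$, every element is $\alpha$-independent of its predecessors.

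**Definition 2 (Bellman-Eluder dimension for induced distributions [13]).** Let $\mathcal H_h=\{\Delta_h[g,\mu_f]:f,g\in\mathcal F\}$. Let $\Pi_h$ be the set of nominal distributions of $z_h$ under the pairs $(\mu_f,\nu_{f,g})$ with $f,g\in\mathcal F$. Set

$$\dim(\mathcal F,\alpha_0)=\max_{h}\ \dim_{\rm DE}(\mathcal H_h,\Pi_h,\alpha_0).$$

The definition in [13] also allows point masses in place of $\Pi_h$. Our theorem concerns $\Pi_h$, which is the family used there to analyze the tabular, linear and kernel examples. The dimension depends only on the nominal game. The corrupted games need have no structure.

### 3.3 Theoretical Guarantees

Given an integer $d\ge1$ and $\delta\in(0,1)$, set

$$L=\lfloor\log_2K\rfloor+2,\quad n=160HdL^2(L+1),\quad \iota=\log\frac{4KH|\mathcal F|^2}{\delta}+n\log(3K^2),\quad\lambda=\Big\lceil\sqrt{\iota K/d}\Big\rceil.\tag{2}$$

Thus $\iota=\tilde{\mathcal O}(\log|\mathcal F|+Hd)$. No parameter depends on $C$ or $\varepsilon$.

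**Theorem 3 (regret).** Suppose that Assumption 1 holds and $d\ge\dim(\mathcal F,1/K)$. Against any adversary, with probability at least $1-\delta$, Algorithm 1 with the parameters (2) satisfies

$$\mathrm{Reg}(K)\le\mathcal O\Big(HL^4\sqrt{d\iota K}+HL^2\sqrt d\,(C+\varepsilon K)\Big).$$

Corruption and misspecification enter only through $C+\varepsilon K$. So a budget that the adversary spends at moments of its choosing costs no more in this bound than an error spread evenly over all episodes. Averaging gives a sample complexity guarantee.

**Corollary 4 (sample complexity).** Let $\mu^{\rm out}$ draw $k$ uniformly from $[K]$ at the start of an episode and then follow $\hat\mu^k$. Fix $\epsilon\in(0,1)$, and suppose that $K\ge H^2L^8d\iota/\epsilon^2$. On the event of Theorem 3, if

$$C/K+\varepsilon\le\epsilon/(HL^2\sqrt d),$$

then $\mu^{\rm out}$ earns at least $V_1^\star(s_1)-\mathcal O(\epsilon)$ against every opponent in the nominal game.

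Hence $\tilde{\mathcal O}(H^2d(\log|\mathcal F|+Hd)/\epsilon^2)$ episodes suffice, even if a fraction $\tilde\Omega(\epsilon/(H\sqrt d))$ of them is altered arbitrarily.

### 3.4 Lower Bound

The term $\sqrt d\,C$ is already necessary in linear bandits with many arms [16]. The next result adapts the near-orthogonal construction of [7, 15] to show that, in a game, two actions for the main player are enough. Linear games are defined in Section 4.

**Theorem 5.** Let $D\ge3$, $K\ge1$ and $\bar C\ge1$. There is a family of $4K$ linear games with common features, dimension $D$, $H=1$ and $|\mathcal A|=2$ with the following property. For every algorithm, some game in the family and some adversary with $C\le\bar C$ force

$$\mathbb E[\mathrm{Reg}(K)]\ge\frac1{32}\min\Big\{K,\ \bar C\sqrt{D/\log(2K)}\Big\}.$$

This holds even if the algorithm knows $\bar C$.

The $4K$ payoff functions form an exactly realizable class, whose dimension is $\mathcal O(D\log(2K))$ by Proposition 6 below. So the corruption term of Theorem 3 is optimal in $d$ and $C$, up to logarithmic factors.

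## 4 Examples

We now instantiate Theorem 3.

**Low Bellman rank.** A bilinear factorization of the average Bellman errors bounds the dimension. This fact is standard [12, 13], and we include a proof in Appendix C.

**Proposition 6.** Suppose that, for each $h$, there are maps $x$ and $\theta$ into $\mathbb R^D$ such that $\mathbb E_\rho\Delta=\langle x(\rho),\theta(\Delta)\rangle$ for all $\rho\in\Pi_h$ and $\Delta\in\mathcal H_h$. If $\|x\|_2\le1$ and $\|\theta\|_2\le R$, then $\dim(\mathcal F,1/K)=\mathcal O(D\log(2+RK))$.

**Linear Markov games.** A game is *linear* of dimension $D$ [24] if there are known features $\phi(z)\in\mathbb R^D$ with $\|\phi\|_2\le1$ such that

$$r_h(z)=\langle\phi(z),\theta_h\rangle,\qquad\mathbb P_h(\cdot\mid z)=\langle\phi(z),\psi_h(\cdot)\rangle.$$

Here $\|\theta_h\|_2\le\sqrt D$, and $\|\int V\,d\psi_h\|_2\le\sqrt D$ for all $V:\mathcal S\to[0,1]$.

**Corollary 7.** If the nominal game is linear of dimension $D$, then Algorithm 1 with a suitable class $\mathcal F$ satisfies, with probability at least $1-\delta$,

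$$\mathrm{Reg}(K)\le\tilde{\mathcal O}\big(H^{3/2}D\sqrt K+H\sqrt D\,C\big).$$

For fixed $H$, $D\ge3$ and $K\ge D^2$, the minimax expected regret under a corruption budget $\bar C$ is $\tilde\Theta(\min\{K,\ D\sqrt K+\sqrt D\,\bar C\})$, whether or not $\bar C$ is known.

Taking $|\mathcal B|=1$ gives the same statement for linear MDPs. There the exploiter has no action to choose. It acts as a pessimistic evaluator and still sets the clock.

**Tabular Markov games.** These are linear with $D=|\mathcal S||\mathcal A||\mathcal B|$, so the corruption term is $\tilde{\mathcal O}(H\sqrt{|\mathcal S||\mathcal A||\mathcal B|}\,C)$. In this special case our $\sqrt K$ term is larger than that of dedicated tabular algorithms, and we do not claim optimality.

## 5 Conclusion

We have shown that unknown corruption costs $\tilde{\mathcal O}(H\sqrt d\,C)$ regret in zero-sum Markov games with general function approximation. Up to horizon and logarithmic factors, this equals the cost in linear bandits and cannot be improved. The exploiter supplies both the behavior policy and the schedule on which data is renewed. We have not determined the optimal dependence on $H$. It also remains open to remove the need for an upper bound on $d$, to treat the point-mass and V-type dimensions of [13], and to obtain the same guarantee in polynomial time for linear games.

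## Appendix A. Discussion on Technical Challenges

This section is informal and is not used in the proofs.

**Why data is renewed.** Suppose that the learner explores $d$ directions one after another and keeps all its data. The adversary can spend its whole budget on any one direction. To be safe, the learner must sample each direction about $C$ times, which costs $dC$. In Algorithm 1, corruption $C_B$ in a block of $N$ episodes shifts every coordinate of the estimate by only $\mathcal O(C_B/N)$. The block then influences at most $N$ episodes' worth of new proposals before its data is deleted. The two factors of $N$ cancel.

**Why errors are tested policy by policy.** By altering transitions, the adversary can send every policy to one state and falsify the outcome there. A regression that pools all visits to that state is then misled, even if the policies were drawn at random. Our tests depend only on the index of the policy, which the adversary cannot control. Uniformity over the tests adds the number of proposals to $\iota$. The exploiter's clock keeps this number at $\tilde{\mathcal O}(Hd)$.

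**Why tests are bounded in $\ell_1$.** With unrestricted tests, (1) would be a squared loss. The penalty of the true value function would be quadratic in the corruption, and tuning it would require $C$. The $\ell_1$ bound makes this penalty linear in the corruption. The radius $\sqrt d$ is large enough because the witnesses of dependence in Lemma 11 are unit vectors supported on at most $d$ proposals.

## Appendix B. Proofs for Section 3

If $\lambda>K$, then $\sqrt{d\iota K}\ge K$ and Theorem 3 is trivial. We therefore assume $\lambda\le K$.

Below, a *block* always means one on which sampling begins in Step 4. It is *complete* if all its $\lambda m(B)$ episodes are played. Only the last block can be incomplete, and every block on the stack at a planning step is complete. Distinct blocks use disjoint episodes. Writing $C_B$ for the sum of $c_k$ over the episodes of $B$, we have

$$\sum_{B\text{ complete}}\lambda m(B)\le K,\qquad\sum_{B\text{ complete}}C_B\le C.\tag{3}$$

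Call proposal $i$ *full* if $m_i$ is strictly less than its cap. Step 3 gives

$$m_iw_i\le1\ \text{ for every proposal},\qquad m_iw_i>1/2\ \text{ for every full proposal}.\tag{4}$$

### B.1 Proof of the Regret Guarantee

We begin with the deterministic properties of the schedule.

**Lemma 8 (schedule).**

(a) Every $m_i$ is at most $K$, and $\lambda\sum_im_i\le2K$, where the sum is over all runs.

(b) Each proposal belongs to at most $L$ blocks.

(c) The proposals planned while a block $B$ is on the stack have total weight at most $m(B)$.

(d) Any $L+1$ consecutive proposals of a run include a full one.

*Proof.* A new proposal weighs no more than the top block, and equal weights are merged. By induction, at each planning step the blocks on the stack partition the earlier proposals of the run. Their weights are powers of two that strictly decrease from bottom to top. By (3), these weights are at most $K/\lambda$.

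(a) Every cap is at most $K/\lambda$, so $\lambda m_i\le K$. Each proposal except the last is followed by its own complete block, which contains it. By (3), these proposals have total weight at most $K/\lambda$.

(b) The blocks containing a given proposal have strictly increasing weights. These weights are powers of two in $[1,2K]$, of which there are $L$.

(c) Let $i$ be the last such proposal. When $i$ is planned, the earlier ones make up the blocks above $B$. If there are no blocks above $B$, then $m_i\le m(B)$. Otherwise their weights are distinct powers of two below $m(B)$, and $m_i$ is at most the smallest of them. In both cases the total is at most $m(B)$.

(d) A proposal that is not full, other than the first of its run, causes a merge. The next cap is then at least twice as large. Caps are powers of two in $[1,K]$, so at most $L-1$ such proposals occur in a row. Counting the first proposal of the run gives at most $L$. ∎

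Let $e_{B,h}(f,\mu)\in\mathbb R^B$ be the vector of nominal average Bellman errors, with coordinates $\mathbb E_{\pi^j}\Delta_h[f,\mu]$. The next lemma is proved in Appendix B.2.

**Lemma 9 (concentration).** With probability at least $1-\delta/2$, for every complete block $B$, every $h$, all $f,g\in\mathcal F$ and all $u\in\mathcal U_B$,

$$\big|\langle u,\hat e_{B,h}(g,\mu_f)-e_{B,h}(g,\mu_f)\rangle\big|\le q(u)+\frac{8\iota}{\lambda}+\frac{3\sqrt d\,C_B}{\lambda m(B)}.$$

For the rest of this subsection we work on this event. Define

$$\xi_B=\frac{8\iota}\lambda+\frac{3\sqrt d\,C_B}{\lambda m(B)}+2\sqrt d\,\varepsilon,\qquad\xi_i=\sum_{B\text{ on the stack when }i\text{ is planned}}\xi_B,\qquad\zeta_i=2\varepsilon+16H\xi_i .$$

For a proposal $i$ and a residual $\Delta\in\mathcal H_h$, define

$$\Psi_i(\Delta)=\max_{u\in\mathcal U_{\{1,\dots,i-1\}}}\Big\{\sum_{j<i}u_j\,\mathbb E_{\pi^j}\Delta-2q(u)\Big\}\ \ge0,$$

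where $j$ ranges over the earlier proposals of the same run. Let $\mathcal R_i$ be the list of the $2H$ residuals $\Delta_h[f^i,\mu^i]$ and $\Delta_h[g^i,\mu^i]$, for $h\in[H]$.

The next lemma says that $w_i$ bounds the exploitability up to $\zeta_i$. It also says that a large $w_i$ implies a Bellman error that earlier proposals could not detect.

**Lemma 10 (the exploiter's certificate).** For every proposal $i$,

$$\text{(a)}\quad\mathrm{gap}(\mu^i)\le w_i+\zeta_i,\qquad\qquad\text{(b)}\quad\sum_{\Delta\in\mathcal R_i}\big(|\mathbb E_{\pi^i}\Delta|-4\Psi_i(\Delta)\big)\ge\frac{w_i}2-\zeta_i .$$

*Proof.* Drop the index $i$ from $f^i,g^i,\mu^i,\pi^i$. By Assumption 1 and the product form of $\mathcal F$, there are $f^\star,g^\star\in\mathcal F$ within $\varepsilon$ of $Q^\star$ and $Q^{\mu,\dagger}$ respectively, at every step.

The function $V^{\mu_{f^\star}}_{f^\star,h}(s)$ is the value of the matrix game $f^\star_h(s,\cdot,\cdot)$, so it is within $\varepsilon$ of $V_h^\star(s)$. Likewise, $V^\mu_{g^\star,h}$ is within $\varepsilon$ of $V_h^{\mu,\dagger}$. By the Bellman equations for $Q^\star$ and $Q^{\mu,\dagger}$,

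$$\|\Delta_h[f^\star,\mu_{f^\star}]\|_\infty\le2\varepsilon,\qquad\|\Delta_h[g^\star,\mu]\|_\infty\le2\varepsilon .$$

For either residual and any test $u$, we get $\langle u,e_{B,h}\rangle\le2\sqrt d\,\varepsilon$. Lemma 9 then gives $\langle u,\hat e_{B,h}\rangle-q(u)\le\xi_B$. Hence $P(f^\star,\mu_{f^\star})$ and $P(g^\star,\mu)$ are both at most $H\xi_i$. By the choices in Steps 1 and 2,

$$V^\mu_{f,1}(s_1)-8P(f,\mu)\ge V_1^\star(s_1)-\varepsilon-8H\xi_i,$$

$$V^\mu_{g,1}(s_1)+8P(g,\mu)\le V_1^{\mu,\dagger}(s_1)+\varepsilon+8H\xi_i .$$

Subtracting yields

$$\mathrm{gap}(\mu)+8\big(P(f,\mu)+P(g,\mu)\big)\le w_i+\zeta_i.\tag{5}$$

Since $P\ge0$, this proves (a).

For (b), fix $\Delta\in\mathcal R_i$ and let $u$ attain $\Psi_i(\Delta)$. The blocks on the stack partition $\{1,\dots,i-1\}$, the restriction of $u$ to a block $B$ lies in $\mathcal U_B$, and $q$ is additive over blocks. Using these restrictions in (1) and applying Lemma 9, the terms of the penalty that correspond to $\Delta$ sum to at least $\Psi_i(\Delta)-\xi_i$. Therefore

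$$P(f,\mu)+P(g,\mu)\ge\sum_{\Delta\in\mathcal R_i}\Psi_i(\Delta)-2H\xi_i .$$

Combining this with (5), $\mathrm{gap}(\mu)\ge0$ and $16H\xi_i\le\zeta_i$ gives

$$4\sum_{\Delta\in\mathcal R_i}\Psi_i(\Delta)\le\frac{w_i}2+\zeta_i.\tag{6}$$

Next, $V^\mu_{f,h}(s)\le\mathbb E_{(a,b)\sim\pi_h(s)}f_h(s,a,b)$ for all $(s,h)$. For $g$ this holds with equality, because the exploiter plays the minimizing action. Telescoping along a nominal trajectory of $\pi$,

$$V^\mu_{f,1}(s_1)-V_1^\pi(s_1)\le\sum_h\mathbb E_\pi\Delta_h[f,\mu],\qquad V^\mu_{g,1}(s_1)-V_1^\pi(s_1)=\sum_h\mathbb E_\pi\Delta_h[g,\mu].$$

Thus $w_i\le\sum_{\Delta\in\mathcal R_i}|\mathbb E_\pi\Delta|$. Together with (6), this proves (b). ∎

Undetected errors cannot occur often. We write $(x)_+=\max\{x,0\}$.

**Lemma 11 (pigeonhole with bounded tests).** Fix a run and a step $h$. For each proposal $i$ of the run, let $\Delta^i\in\mathcal H_h$ be arbitrary. Then

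$$\sum_i\min\Big\{1,\ m_i\big(|\mathbb E_{\pi^i}\Delta^i|-4\Psi_i(\Delta^i)\big)_+\Big\}\le10dL^2 .$$

*Proof.* Let $a_i=|\mathbb E_{\pi^i}\Delta^i|\le2$. By Lemma 8(a), the indices with $a_i\le1/K$ contribute at most $2$.

Partition the other indices into classes according to the weight $m=m_i$ and the number $\alpha\in\{1/K,2/K,4/K,\dots\}$ with $a_i\in(\alpha,2\alpha]$. There are at most $L^2$ classes. Fix one, and create $p=\lceil4/(m\alpha)\rceil$ empty buckets. Go through the class in increasing order. Place $i$ in the first bucket $J$ that satisfies

$$\sum_{j\in J}(\mathbb E_{\pi^j}\Delta^i)^2\le\alpha^2 .$$

If there is no such bucket, leave $i$ unplaced.

Within a bucket, the distribution of $z_h$ under each policy pair is $\alpha$-independent of its predecessors. So each bucket holds at most $d$ indices. The placed indices therefore contribute at most

$$dp\min\{1,2m\alpha\}\le d\Big(1+\frac4{m\alpha}\Big)\min\{1,2m\alpha\}\le9d .$$

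Now let $i$ be unplaced, and consider the buckets at the moment $i$ is processed. For each bucket $J$, let $v_J$ be the vector with coordinates $\mathbb E_{\pi^j}\Delta^i$ for $j\in J$, and zero elsewhere. Then $\|v_J\|_2>\alpha$. Put

$$u=\frac1p\sum_J\frac{v_J}{\|v_J\|_2}.$$

The summands are unit vectors with disjoint supports of size at most $d$. Hence $\|u\|_\infty\le1$, $\|u\|_1\le\sqrt d$ and $q(u)=1/(pm)\le\alpha/4$. It follows that

$$\Psi_i(\Delta^i)\ge\frac1p\sum_J\|v_J\|_2-\frac\alpha2\ge\frac\alpha2\ge\frac{a_i}4 .$$

So unplaced indices contribute nothing. The total is at most $9dL^2+2\le10dL^2$. ∎

We can now charge every restart to the error terms $\zeta_i$.

**Lemma 12 (cost of a restart).** If a run makes all $n$ proposals, then $n\le8(L+1)\sum_im_i\zeta_i$, where the sum is over that run.

*Proof.* Let $i$ be full. By Lemma 10(b) and (4),

$$\sum_{\Delta\in\mathcal R_i}m_i\big(|\mathbb E_{\pi^i}\Delta|-4\Psi_i(\Delta)\big)_+\ge\frac14-m_i\zeta_i .$$

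The right side is less than $1$, so the inequality remains true when each summand is truncated at $1$.

By Lemma 8(d), the run has at least $n/(L+1)=160HdL^2$ full proposals. Sum over them. Apply Lemma 11 to the $2H$ sequences $(\Delta_h[f^i,\mu^i])_i$ and $(\Delta_h[g^i,\mu^i])_i$. This gives

$$20HdL^2\ge40HdL^2-\sum_im_i\zeta_i .$$

Thus $\sum_im_i\zeta_i\ge20HdL^2=n/(8(L+1))$. ∎

**Proof of Theorem 3.** From now on, sums over $i$ range over all runs. Let $Z=\sum_im_i\zeta_i$.

*Step 1: the total error.* By Lemma 8(c) and (3),

$$\lambda\sum_im_i\xi_i\le\sum_{B\text{ complete}}\lambda m(B)\,\xi_B\le\frac{8\iota K}\lambda+3\sqrt d\,C+2\sqrt d\,\varepsilon K .$$

With Lemma 8(a), this gives

$$\lambda Z\le4\varepsilon K+16H\Big(\frac{8\iota K}\lambda+3\sqrt d\,C+2\sqrt d\,\varepsilon K\Big).\tag{7}$$

*Step 2: the exploitability of the proposals.* Every run except possibly the last makes $n$ proposals. By Lemma 12, the total number of proposals is at most $n+8(L+1)Z$. Lemma 10(a) and (4) give $m_i\,\mathrm{gap}(\mu^i)\le1+m_i\zeta_i$. Hence

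$$\sum_im_i\,\mathrm{gap}(\mu^i)\le n+(8L+9)Z.\tag{8}$$

*Step 3: the exploitability of the executed policies.* Let $G_k=\mathrm{gap}(\hat\mu^k)\in[0,1]$, and let $\bar G_k$ be its conditional mean before $j_k$ is drawn. In a block $B$,

$$\bar G_k=\frac1{m(B)}\sum_{j\in B}m_j\,\mathrm{gap}(\mu^j),$$

and the block has at most $\lambda m(B)$ episodes. By Lemma 8(b),

$$\sum_k\bar G_k\le\lambda L\sum_im_i\,\mathrm{gap}(\mu^i).$$

Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_{t\le k}(G_t-2\bar G_t))$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,

$$\mathrm{Reg}(K)\le2\sum_k\bar G_k+\log(2/\delta).$$

This event and that of Lemma 9 hold together with probability at least $1-\delta$. In that case (8) gives

$$\mathrm{Reg}(K)\le2L\lambda n+2L(8L+9)\lambda Z+\log(2/\delta).$$

Since $\iota\ge d$, we have $\sqrt{\iota K/d}\le\lambda\le2\sqrt{\iota K/d}$. So $L\lambda n=\mathcal O(HL^4\sqrt{d\iota K})$ and $\iota K/\lambda\le\sqrt{d\iota K}$. Also, $\lambda\le K$ implies $\iota\le dK$, so $\log(2/\delta)\le\iota\le\sqrt{d\iota K}$. Substituting (7) completes the proof. ∎

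**Proof of Corollary 4.** Against any opponent, including a history-dependent one, the Markov policy $\hat\mu^k$ earns at least $V_1^{\hat\mu^k,\dagger}(s_1)$. So $\mu^{\rm out}$ earns at least $V_1^\star(s_1)-\mathrm{Reg}(K)/K$. Under the stated conditions, Theorem 3 gives $\mathrm{Reg}(K)/K=\mathcal O(\epsilon)$. ∎

### B.2 Proof of the Concentration Argument

**Proof of Lemma 9.** Fix $h$ and $f,g\in\mathcal F$. Abbreviate $\mathrm{TD}^k=\mathrm{TD}_h^k(g,\mu_f)$ and $\Delta=\Delta_h[g,\mu_f]$.

*Bias of one episode.* Let $\mathbb E_\pi^k$ denote expectation when $\pi$ is played in the game of episode $k$. We claim that, for every pair $\pi$,

$$|\mathbb E_\pi^k\mathrm{TD}^k-\mathbb E_\pi\Delta|\le3c_k.\tag{9}$$

Let $c_{k,h}$ be the $h$-th summand in the definition of $c_k$. Given $z_h$, the mean of $\mathrm{TD}^k$ is within $c_{k,h}$ of $\Delta(z_h)$, because $V^{\mu_f}_{g,h+1}$ takes values in $[0,1]$. Coupling the two games step by step shows that the two laws of $z_h$ are within $\sum_{h'<h}c_{k,h'}$ in total variation. The range of $\Delta$ has length at most $3$, so the left side of (9) is at most $3\sum_{h'\le h}c_{k,h'}$. It is also at most $3$, since both expectations lie in $[-2,1]$. This proves (9).

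*A fixed test.* At most $K$ blocks are started. Fix $t\in[K]$ and let $B$ be the $t$-th block, if it exists. Condition on the history up to its start, which determines its proposals and weights. For the analysis, finish an incomplete block with extra uncorrupted episodes.

Fix $u\in[-1,1]^B$. For each episode $k$ of the block, put

$$X_k=\frac{u_{j_k}}{m_{j_k}}\,\mathrm{TD}^k,\qquad\text{so that}\qquad\sum_kX_k=\lambda\langle u,\hat e_{B,h}\rangle .$$

Let $\mathbb E_k$ condition on the past and on the adversary's choice for episode $k$. Under $\mathbb E_k$, the index $j_k$ equals $j$ with probability $m_j/m(B)$. Therefore

$$\mathbb E_kX_k=\frac1{m(B)}\sum_{j\in B}u_j\,\mathbb E^k_{\pi^j}\mathrm{TD}^k,\qquad\mathbb E_kX_k^2\le\frac{4q(u)}{m(B)},\qquad|X_k|\le2 .$$

Summing over the $\lambda m(B)$ episodes and using (9), we have on every sample path

$$\Big|\sum_k\mathbb E_kX_k-\lambda\langle u,e_{B,h}\rangle\Big|\le\frac{3\|u\|_1C_B}{m(B)},\qquad\sum_k\mathbb E_kX_k^2\le4\lambda q(u).\tag{10}$$

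Let $Y_k=X_k-\mathbb E_kX_k$, so that $|Y_k|\le4$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E_ke^{\pm Y_k/4}\le\exp(\mathbb E_kX_k^2/16).$$

By Markov's inequality and the second bound in (10), with probability at least $1-2e^{-\iota}$,

$$\Big|\sum_kY_k\Big|\le\lambda q(u)+4\iota.\tag{11}$$

*All tests.* A block contains at most $n$ proposals. So at most $(3K^2)^n$ vectors in $[-1,1]^B$ have all their coordinates in $K^{-2}\mathbb Z$. Take a union bound over these vectors and over $t,h,f,g$. By the choice of $\iota$, (11) holds for all of them with probability at least $1-\delta/2$.

Let $B$ be complete and let $u\in\mathcal U_B$. Round each coordinate of $u$ toward zero to obtain a grid vector $u'$. Then $\|u'\|_1\le\sqrt d$ and $q(u')\le q(u)$. A complete block has at most $K$ episodes and at most $K$ proposals, so $\|\hat e_{B,h}\|_1$ and $\|e_{B,h}\|_1$ are each at most $2K$. Rounding therefore changes $\langle u,\hat e_{B,h}-e_{B,h}\rangle$ by at most $4/K\le4\iota/\lambda$. Applying (10) and (11) to $u'$ and dividing by $\lambda$ proves the lemma. ∎

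### B.3 Proof of the Lower Bound

**Proof of Theorem 5.** Let $N=2K$, $p=\lfloor(D-1)/2\rfloor\ge D/4$, and

$$\gamma=\min\{1,\ 2\sqrt{(\log N)/p}\}.$$

There are unit vectors $x_1,\dots,x_N\in\mathbb R^p$ with $|\langle x_b,x_{b'}\rangle|\le\gamma$ for all $b\ne b'$. This is trivial if $\gamma=1$. Otherwise, draw the vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality and a union bound, the failure probability is at most $N(N-1)e^{-p\gamma^2/2}<1$.

*The games.* Let $\mathcal A=\{1,2\}$ and $\mathcal B=[N]$. For each $(a^\circ,b^\circ)\in\mathcal A\times\mathcal B$, define a one-step game with deterministic rewards

$$r(a,b)=\tfrac12-\tfrac12\,\mathbf 1\{a=a^\circ\}\,\langle x_b,x_{b^\circ}\rangle .$$

These $4K$ games are linear, with parameters of norm $1$, in the features

$$\phi(a,b)=2^{-1/2}\big(1,\ \mathbf 1\{a=1\}x_b,\ \mathbf 1\{a=2\}x_b\big),$$

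padded with zeros to dimension $D$. The column $b^\circ$ is a best response to every $\mu$. Hence $V_1^\star=1/2$ and $\mathrm{gap}(\mu)=\mu(a^\circ)/2$.

*The adversary.* Let $K'=\min\{K,\lfloor2\bar C/\gamma\rfloor\}$. In the first $K'$ episodes, the adversary sets every reward to $1/2$, except the one at $(a^\circ,b^\circ)$. Each such episode has $c_k\le\gamma/2$, so $C\le\bar C$.

*The regret.* Draw $(a^\circ,b^\circ)$ uniformly. Fix all the learner's randomness, including that used to sample actions. Consider a reference execution of $K'$ episodes in which every observed reward is $1/2$. It does not depend on $(a^\circ,b^\circ)$, and it plays at most $K$ of the $2K$ columns.

So with probability at least $1/2$, the column $b^\circ$ is not played in the reference execution. In that case the true execution agrees with it for $K'$ episodes, for both values of $a^\circ$. Averaged over $a^\circ$, each of these episodes has exploitability $1/4$. The expected regret is therefore at least $K'/8$.

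Since $\bar C\ge1\ge\gamma$, we have $K'\ge\min\{K,\bar C/\gamma\}$. Also $1/\gamma\ge\frac14\sqrt{D/\log(2K)}$. This gives the stated bound on average over the family, and hence for some member of it. ∎

## Appendix C. Proofs for Section 4

**Proof of Proposition 6.** Take a sequence of length $N$ as in Definition 1, with threshold $\alpha\ge1/K$. Let $x_i$ represent its $i$-th distribution, and let $\theta_i$ represent the residual that witnesses independence. Set

$$\Sigma_i=(\alpha/R)^2I+\sum_{j<i}x_jx_j^\top .$$

Then $\theta_i^\top\Sigma_i\theta_i\le2\alpha^2$ and $|\langle x_i,\theta_i\rangle|>\alpha$. By the Cauchy–Schwarz inequality, $x_i^\top\Sigma_i^{-1}x_i\ge1/2$, so $\det\Sigma_{i+1}\ge\frac32\det\Sigma_i$. Bounding $\det\Sigma_{N+1}$ through its trace gives

$$(3/2)^N\le(1+NR^2K^2/D)^D .$$

Hence $N=\mathcal O(D\log(2+RK))$. ∎

**Proof of Corollary 7.** Let $\mathcal L$ be the set of functions $\langle\phi,\theta\rangle$ with $\|\theta\|_2\le2\sqrt D$ that take values in $[0,1]$. For every $V:\mathcal S\to[0,1]$, the function $r_h+\mathbb P_hV$ is linear in $\phi$, with a parameter of norm at most $2\sqrt D$. So $\mathcal L$ contains $Q_h^\star$, and it contains $Q_h^{\mu,\dagger}$ for every Markov policy $\mu$.

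Let each $\mathcal F_h\subseteq\mathcal L$ be a minimal $(1/K)$-cover of $\mathcal L$ in the supremum norm. Then Assumption 1 holds with $\varepsilon=1/K$, and $\log|\mathcal F|=\mathcal O(HD\log(2DK))$. Every residual is linear in $\phi$, with a parameter of norm at most $4\sqrt D$. Proposition 6, with $x(\rho)=\mathbb E_\rho\phi$, lets us take $d=\mathcal O(D\log(2DK))$. Theorem 3 now gives the upper bound. With $\delta=1/K$ and $\mathrm{Reg}(K)\le K$, it also bounds the expected regret.

For the lower bound, a stochastic linear bandit is a linear game with $H=1$ and $|\mathcal B|=1$. For $K\ge D^2$, its minimax regret without corruption is $\Omega(D\sqrt K)$ [5]. Theorem 5 gives $\tilde\Omega(\min\{K,\sqrt D\,\bar C\})$ when $\bar C\ge1$, and for $\bar C<1$ this term is dominated by $D\sqrt K$. Both constructions extend to any horizon by appending steps with zero reward. The larger of the two bounds matches the upper bound up to logarithmic factors for fixed $H$. ∎
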